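# A Smoothing Newton Algorithm That Terminates at a Maximally Complementary Solution of Every Solvable LCP with a Column Sufficient Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Huang gave a smoothing Newton algorithm for solvable linear complementarity problems (LCPs) with a sufficient matrix. It stops at an exact solution, which is maximally complementary if a parameter is chosen small enough. We remove both row sufficiency and the condition on the parameter. For every column sufficient matrix, our algorithm either returns a maximally complementary solution or proves that there is no solution, in finitely many steps of exact arithmetic. For such a matrix $M$ of order $n$ and rational data of length $L$, it takes $O(n\chi^2L^3)$ Newton steps, where $\chi$ is a condition number of $M$. For a solvable LCP with a row sufficient matrix, the same algorithm terminates at a solution whose support is maximal under inclusion. We show that maximizing the size of the support is NP-hard in that case, and that maximality under inclusion is NP-hard for $P_0$-matrices.

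**Keywords** Linear complementarity problem, smoothing method, maximally complementary solution, column sufficient matrix, row sufficient matrix, finite termination.

**AMS subject classifications** 90C33, 65K10, 90C60.

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The linear complementarity problem $\mathrm{LCP}(M,q)$ asks for a point of the set
$$\mathcal S:=\{(x,s)\in\mathbb R^{2n}:\ s=Mx+q,\ (x,s)\ge0,\ x^Ts=0\}.$$
A solution is *maximally complementary* if no solution has more positive components. We call it *support-maximal* if its support is not properly contained in the support of another solution. The first property implies the second, and they coincide when $\mathcal S$ is convex.

The matrix $M$ is *column sufficient* if
$$x_j(Mx)_j\le0\ \text{ for all } j\quad\Longrightarrow\quad x_j(Mx)_j=0\ \text{ for all } j.$$
It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it has both properties. Either property makes $M$ a $P_0$-matrix, that is, a matrix with nonnegative principal minors. By Väliaho's theorem [17], the sufficient matrices are the $P_*$-matrices of [10], those with a finite handicap.

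Cottle, Pang and Venkateswaran [2] proved that $M$ is column sufficient if and only if $\mathcal S$ is convex for every $q$. Equivalently, every solvable $\mathrm{LCP}(M,q)$ has a solution whose support contains the supports of all others. Column sufficiency is thus exactly the condition under which the optimal partition of the indices always exists.

The methods known to us for finding that partition, short of enumeration, require row sufficiency too. Illés, Peng, Roos and Terlaky [7] round interior-point iterates to a maximally complementary solution when $M$ is a $P_*$-matrix. The closest work is that of Sun and Huang [15]. For sufficient $M$ and $\mathcal S\ne\emptyset$, they prove that a smoothing Newton algorithm has bounded iterates and stops at an exact solution. This solution is maximally complementary provided that the algorithm stops late enough [15, Theorems 4.8 and 4.10]. To ensure this, a parameter must lie below an unspecified threshold.

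Related work concerns the computation of some solution. Finite termination of a Newton-type method is studied in [6], and regularization of $P_0$ problems in [16, 18, 20]. Complexity bounds for smoothing methods are known for $P$-matrices, in terms of a condition number [1], and for symmetric cone programs [3]. E.-Nagy and Végh [5] and Ma, Végh and Vladu [11] recently improved the dependence of interior-point bounds on the handicap. The handicap is infinite when only one of the two sufficiency properties holds.

Our standing assumption places no condition on $q$.

**Assumption 1.1** *The matrix $M$ is column sufficient or row sufficient.*

Under this assumption we prove the following (Theorems 4.1 and 4.7).

- From any starting point, the algorithm terminates finitely and decides whether $\mathcal S=\emptyset$. If $\mathcal S\ne\emptyset$, it returns a support-maximal solution, and each of its Newton runs stays bounded even when the stopping test is disabled.
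- If $M$ is column sufficient, the solution returned is always maximally complementary. For rational data, $O(n\chi^2L^3)$ Newton steps suffice, with $\chi=\chi(M)$ defined in (2.6).

These conclusions cannot be reached by a better analysis of the path used in [15]. That path can diverge, or miss the maximally complementary solutions, for column sufficient matrices of order two. Every fixed componentwise smoothing of the usual kind also misses them on some such problem (Proposition 4.9).

We therefore proceed differently. At a known solution we regularize the tangent problem toward $n+1$ simple vectors, one at a time. Either one of these runs enlarges the support, or their first-order terms together certify that the support cannot be enlarged.

Section 2 introduces the smoothing function and estimates the Newton matrices. Section 3 states the algorithm. Section 4 contains its analysis and the limits of the result. Section 5 gives some final remarks.

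We write $E$ for the identity matrix and $e^i$ for the $i$-th unit vector. Absolute values and signs are taken entrywise. On $\mathbb R^n$, $\|\cdot\|$ is the maximum norm, and matrices carry the induced norm. For $w=(x,s)\in\mathbb R^{2n}$ we put
$$p(w):=x+s,\qquad z(w):=x-s,\qquad \|w\|:=\max\{\|p(w)\|,\|z(w)\|\}.$$
For $r\in\mathbb R^n$, let $\mathcal F_r:=\{(x,s):s=Mx+r\}$, so that $\mathcal F_0$ is a subspace. Finally, $\mathcal D$ is the set of diagonal matrices $D$ with $\|D\|<1$.

## 2 The Regularized Smoothing Equation and Its Properties

For $w=(x,s)$ we have
$$4x_js_j=p_j(w)^2-z_j(w)^2,\qquad 2\min\{x_j,s_j\}=p_j(w)-|z_j(w)|.\tag{2.1}$$
Hence $\mathcal S=\{w\in\mathcal F_q:p(w)=|z(w)|\}$.

We need a slightly more general equation. Given $\pi\in\{-1,0,1\}^n$, let $\mathcal T:=\{j:\pi_j=0\}$ and define $f:\mathbb R^n\to\mathbb R^n$ componentwise by
$$f_j(a):=|a|\quad(j\in\mathcal T),\qquad f_j(a):=\pi_ja\quad(j\notin\mathcal T).$$
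The equation is
$$p(w)=f(z(w)),\qquad w\in\mathcal F_r.\tag{2.2}$$
For $r=q$ and $\pi=0$ it is $\mathrm{LCP}(M,q)$. Given a vector $c$ with $\|c\|\le1$, we regularize it by
$$G_\varepsilon(w):=p(w)-(1-\varepsilon)f(z(w))-\varepsilon c.$$

For $0<\varepsilon\le1/2$ and $\mu>0$, we smooth $(1-\varepsilon)|a|$ by
$$\psi(a):=\int_0^{|a|}\min\Big\{1-\varepsilon,\ \frac t{\mu+t}\Big\}\,dt .\tag{2.3}$$
For $|a|\le a_0:=\mu(1-\varepsilon)/\varepsilon$ this equals $|a|-\mu\ln(1+|a|/\mu)$, a function familiar from the theory of self-concordance [13]. Beyond $a_0$ it is affine in $|a|$.

Let $H(w)$ be obtained from $G_\varepsilon(w)$ by replacing $(1-\varepsilon)|z_j(w)|$ with $\psi(z_j(w))$ for each $j\in\mathcal T$.

**Proposition 2.1** *The function $\psi$ is continuously differentiable, and $d(a):=1-|\psi'(a)|\ge\varepsilon$. Moreover,*

(i) $\|H(w)-G_\varepsilon(w)\|\le\mu\ln(1/\varepsilon)$ *for all $w$;*

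(ii) *if $d(a)|b|\le\mu/2$, then* $|\psi(a+b)-\psi(a)-\psi'(a)b|\le2d(a)^2b^2/\mu$.

**Proof.** Differentiability is clear from (2.3), and $d(a)=\max\{\varepsilon,\mu/(\mu+|a|)\}$. Part (i) follows from
$$0\le(1-\varepsilon)|a|-\psi(a)\le\int_0^{a_0}\frac{\mu\,dt}{\mu+t}=\mu\ln(1/\varepsilon).$$
The function $1/d$ is Lipschitz with constant $1/\mu$. Under the hypothesis of (ii), this gives $d(a+t)\le2d(a)$ for $|t|\le|b|$. Also $\psi'$ is Lipschitz, with $0\le\psi''\le d^2/\mu$ almost everywhere. Integrating twice proves (ii). □

For $D\in\mathcal D$, define $J(D):=(E-D)+(E+D)M$. Then
$$p(w)-Dz(w)=J(D)x+(E+D)r\qquad\text{for } w=(x,s)\in\mathcal F_r.\tag{2.4}$$
We have $J(D)=(E+D)(\Lambda+M)$ with $\Lambda$ positive diagonal. If $M$ is column sufficient, then $Mx=-\Lambda x$ forces $x=0$. Applying this to $M$ or to $M^T$ shows that $J(D)$ is nonsingular under Assumption 1.1. With $W(D):=(E-M)J(D)^{-1}$, we obtain
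$$z(y)=W(D)\big(p(y)-Dz(y)\big)\qquad\text{for } y\in\mathcal F_0.\tag{2.5}$$
Our condition number is
$$\chi(M):=\max\Big\{1,\ \sup_{D\in\mathcal D}\|(E-|D|)W(D)\|\Big\}.\tag{2.6}$$

An *elementary vector* of a subspace is a nonzero vector of minimal support. Every nonzero vector $y$ of the subspace is a sum of elementary vectors $g$ that *conform* to $y$, meaning that $g_ly_l>0$ whenever $g_l\ne0$ [14]. Let $\gamma\ge1$ be the largest ratio between the moduli of two nonzero entries of an elementary vector of $\mathcal F_0$. It is finite, since there are finitely many elementary vectors up to scaling. The next proof uses the standard proximity argument for this circuit imbalance; see [4].

**Proposition 2.2** *If $M$ is column sufficient, then $\chi(M)\le1+n\gamma$.*

**Proof.** Let $y=(x,s)\in\mathcal F_0$, $D\in\mathcal D$, and
$$b:=p(y)-Dz(y)=(E-D)x+(E+D)s.$$
Put $m_j:=\min\{|x_j|,|s_j|\}$ and $\mathcal I_+:=\{j:x_js_j>0\}$. For $j\in\mathcal I_+$ we have $2m_j\le|b_j|$. For each such $j$, mark one of the coordinates $x_j,s_j$ that has modulus $m_j$.

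Decompose $y$ into conforming elementary vectors. Let $y'=(x',s')$ be the sum of those that vanish at all marked coordinates, and let $y''$ be the sum of the others. Each summand $g$ of $y''$ satisfies $\max_l|g_l|\le\gamma\sum_{l\text{ marked}}|g_l|$. By conformity,
$$\max_l|y_l''|\le\gamma\sum_{j\in\mathcal I_+}m_j\le n\gamma\|b\|/2.$$
Conformity and the marking also give $x_j's_j'\le0$ for all $j$. By column sufficiency, $x'_j=0$ or $s'_j=0$ for every $j$. Thus $m_j\le n\gamma\|b\|/2$ for every $j$. Finally,
$$b_j=(1-D_{jj})z_j(y)+2s_j=2x_j-(1+D_{jj})z_j(y).$$
Hence $(1-|D_{jj}|)|z_j(y)|\le|b_j|+2m_j\le(1+n\gamma)\|b\|$. As $b$ ranges over all of $\mathbb R^n$, the claim follows from (2.5). □

Row sufficient matrices are handled by transposition, as is done for the handicap in [11]. With $A:=(E-M)(E+M)^{-1}$ we have
$$W(D)=A(E-DA)^{-1}=(E-AD)^{-1}A.$$
Replacing $M$ by $M^T$ therefore transposes $W(D)$. For row sufficient $M$ it follows that
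$$\|W(D)(E-|D|)\|\le n\chi(M^T)<\infty\qquad\text{for all } D\in\mathcal D.\tag{2.7}$$
We put $\theta:=1+\chi(M)$ if $M$ is column sufficient, and $\theta:=1+n\chi(M^T)$ otherwise.

**Proposition 2.3** *Let Assumption 1.1 hold and let $0<\varepsilon\le1$.*

(i) *If $y\in\mathcal F_0$, $D\in\mathcal D$ and $\|D\|\le1-\varepsilon$, then $\|y\|\le(\theta/\varepsilon)\|p(y)-Dz(y)\|$.*

(ii) *If $w,w'\in\mathcal F_r$, then $\|w-w'\|\le(\theta/\varepsilon)\|G_\varepsilon(w)-G_\varepsilon(w')\|$.*

(iii) *If $w^*$ solves (2.2) and $w\in\mathcal F_r$, then $\|w-w^*\|\le\theta\big(\|G_\varepsilon(w)\|/\varepsilon+\|w^*\|+1\big)$.*

**Proof.** Let $b:=p(y)-Dz(y)$. Since $\|(E-|D|)^{-1}\|\le1/\varepsilon$, relations (2.5)–(2.7) give $\|z(y)\|\le(\theta-1)\|b\|/\varepsilon$. Also $\|p(y)\|\le\|b\|+\|z(y)\|$. This proves (i).

Each $f_j$ is Lipschitz with constant one. So $G_\varepsilon(w)-G_\varepsilon(w')=p(w-w')-Dz(w-w')$ for some diagonal $D$ with $\|D\|\le1-\varepsilon$, and (ii) follows. Part (iii) follows from (ii) and $G_\varepsilon(w^*)=\varepsilon(p(w^*)-c)$. □

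The next property is in the spirit of the two-vector criterion for sufficiency in [5, Theorem 1.4], but it needs only row sufficiency.

**Proposition 2.4** *Let $M$ be row sufficient, let $y,v\in\mathcal F_0$, and put $w_t:=ty-v$. Suppose that, for all large $t$,*
$$|p_j(w_t)|<|z_j(w_t)|\qquad\text{whenever } p_j(y)\ne0.$$
*Then $y=0$.*

**Proof.** For large $t$, set $D_{jj}:=p_j(w_t)/z_j(w_t)$ if $p_j(y)\ne0$, and $D_{jj}:=0$ otherwise. Then $D\in\mathcal D$. The vector $b:=p(w_t)-Dz(w_t)$ has $b_j=0$ in the first case and $b_j=-p_j(v)$ in the second. Thus $b=(E-|D|)b$ and $\|b\|\le\|v\|$. By (2.5) and (2.7), $z(w_t)$ stays bounded as $t\to\infty$. So does $p(w_t)=b+Dz(w_t)$, and hence $y=0$. □

## 3 The Smoothing Algorithm

Assumption 1.1 is in force from here through Section 4.3.

We first describe the stopping test. It compares Laurent coefficients lexicographically, an idea taken from dynamic programming with small interest rates [12]. Related arguments appear in [9, 18].

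Call $\sigma\in\{-1,1\}^n$ *admissible* if $\sigma_j=\pi_j$ for $j\notin\mathcal T$, and let $\Sigma:=\operatorname{diag}(\sigma)$. For $0<t\le1$, the linear equation
$$p(w)-(1-t)\Sigma z(w)=tc,\qquad w\in\mathcal F_r,\tag{3.1}$$
has a unique solution $w_\sigma(t)$, which is rational in $t$. Proposition 2.3(i), applied to $w_\sigma(t)-(0,r)$, shows that $w_\sigma(t)=O(1/t)$. Therefore
$$w_\sigma(t)=t^{-1}h+u+tv+O(t^2),\qquad h,v\in\mathcal F_0,\quad u\in\mathcal F_r.\tag{3.2}$$
We say that $\sigma$ *passes* if, for each $j\in\mathcal T$, the triple $(z_j(h),z_j(u),z_j(v))$ is zero or has a first nonzero entry of sign $\sigma_j$.

**Algorithm 3.1** *(A Smoothing Newton Run with Data $(r,\pi,c)$)*

**Step 1** Given $x^0\in\mathbb R^n$, set $w:=(x^0,Mx^0+r)$ and $\varepsilon:=1/2$.

**Step 2** Set $\tau:=\|G_\varepsilon(w)\|$. If $\tau>\varepsilon^3$, set $\mu:=\tau/(8\ln(1/\varepsilon))$ and go to Step 3. Otherwise choose an admissible $\sigma$ with $\sigma_jz_j(w)\ge0$ for $j\in\mathcal T$, and compute $h,u,v$.

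- If $\sigma$ passes and $h=0$, return $(u,v)$.
- If $\sigma$ passes and $h\ne0$, stop and report that (2.2) has no solution.
- If $\sigma$ does not pass, halve $\varepsilon$ and repeat Step 2.

**Step 3** Let $D$ be diagonal, with $D_{jj}:=\psi'(z_j(w))$ for $j\in\mathcal T$ and $D_{jj}:=(1-\varepsilon)\pi_j$ otherwise. Solve $J(D)\Delta x=-H(w)$ and set $\Delta w:=(\Delta x,M\Delta x)$.

**Step 4** Find the first $\lambda$ in the sequence $1,\frac12,\frac14,\dots$ with
$$\|H(w+\lambda\Delta w)\|\le(1-\lambda/2)\|H(w)\|.$$

**Step 5** Replace $w$ by $w+\lambda\Delta w$. Go to Step 3 if $\|H(w)\|>3\tau/8$, and to Step 2 otherwise.

**Algorithm 3.2** *(The Main Algorithm)*

**Step 1** Run Algorithm 3.1 with data $(q,0,0)$ from any $x^0$. If it reports that there is no solution, stop. Otherwise set $\bar w:=u$.

**Step 2** For $i=1,\dots,n+1$, do the following.

(a) Set $\pi:=\operatorname{sign}z(\bar w)$. Set $c^i:=e^i$ if $i\le n$, and $c^{n+1}:=-|\pi|$.

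(b) Run Algorithm 3.1 with data $(0,\pi,c^i)$ from the origin. Let $(u^i,v^i)$ be its output.

(c) If $z_j(u^i)\ne0$ for some $j\in\mathcal T$, replace $\bar w$ by $\bar w+\lambda u^i$. Here $\lambda>0$ is any number with $\lambda|z_j(u^i)|<|z_j(\bar w)|$ for all $j\notin\mathcal T$.

**Step 3** If Step 2 changed $\bar w$, repeat Step 2. Otherwise return $\bar w$.

**Remark 3.3**

(i) Neither algorithm uses $\chi$ or $\theta$, or needs to know which half of Assumption 1.1 holds.

(ii) The test costs one linear system of order $4n$. Write $R(w):=p(w)-\Sigma z(w)$. Comparing coefficients in (3.1) gives
$$R(h)=0,\quad R(u)=-\Sigma z(h),\quad R(v)=c-\Sigma z(u),\quad R(v')=-\Sigma z(v),\tag{3.3}$$
with $u\in\mathcal F_r$ and $h,v,v'\in\mathcal F_0$. For any solution of (3.3), the curve $t^{-1}h+u+tv+t^2v'$ satisfies (3.1) up to $O(t^3)$. By Proposition 2.3(i) it differs from $w_\sigma(t)$ by $O(t^2)$. Thus (3.3) determines $h,u,v$ uniquely, even if it is singular.

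In Algorithm 3.1, a *cycle* consists of the Newton steps taken between leaving Step 2 and returning to it. A *level* consists of all operations with one value of $\varepsilon$. Put $\chi_\varepsilon:=\chi(M)$ if $M$ is column sufficient, and $\chi_\varepsilon:=\theta/\varepsilon$ otherwise.

**Lemma 3.4** *The line search is well defined, and a cycle has at most $\lceil96\chi_\varepsilon^2\ln(1/\varepsilon)\rceil$ Newton steps. All its iterates satisfy $\|G_\varepsilon(w)\|\le5\tau/4$, and the last satisfies $\|G_\varepsilon(w)\|\le\tau/2$. In particular, every level is finite.*

**Proof.** By Proposition 2.1(i), $\|H-G_\varepsilon\|\le\tau/8$ everywhere. So $\eta:=\|H(w)\|$ starts in $[7\tau/8,9\tau/8]$. Whenever Step 3 is entered, $\eta>3\tau/8>\mu$.

By (2.5) and (2.6), or by Proposition 2.3(i),
$$(1-|D_{jj}|)\,|z_j(\Delta w)|\le\chi_\varepsilon\eta\qquad\text{for all } j.$$
Let $\bar\lambda:=\mu/(4\chi_\varepsilon^2\eta)<1$. For $0<\lambda\le\bar\lambda$, Proposition 2.1(ii) applies to each $j\in\mathcal T$, and the other components of $H$ are affine. Hence
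$$\|H(w+\lambda\Delta w)\|\le(1-\lambda)\eta+2\lambda^2\chi_\varepsilon^2\eta^2/\mu\le(1-\lambda/2)\eta.$$
The accepted step length is therefore at least $\bar\lambda/2$, and $\eta$ falls by at least $\mu/(16\chi_\varepsilon^2)$.

A total decrease of $3\tau/4=6\mu\ln(1/\varepsilon)$ ends the cycle, which gives the count. The bounds on $G_\varepsilon$ follow from $\|H-G_\varepsilon\|\le\tau/8$. □

## 4 Convergence of Algorithms 3.1 and 3.2

We first study a single run, without and then with its stopping test. We then show that the runs of Algorithm 3.2 detect every failure of maximality. The last subsection gives the limits of the result.

### 4.1 Global Convergence of a Nonstop Run

Following [15], we use the word *nonstop* for Algorithm 3.1 with every test treated as failed. By Lemma 3.4, $\varepsilon\to0$ in a nonstop run.

Each level $\varepsilon\le1/4$ starts at the point $w$ tested at level $2\varepsilon$. Since $G_\varepsilon(w)-G_{2\varepsilon}(w)=\varepsilon(c-f(z(w)))$, this point satisfies
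$$\|G_\varepsilon(w)\|\le8\varepsilon^3+\varepsilon(1+\|w\|)\le\varepsilon(2+\|w\|).\tag{4.1}$$

**Theorem 4.1** *Let Assumption 1.1 hold and let (2.2) be solvable. Then the iterates of a nonstop run are bounded, and those at level $\varepsilon$ satisfy $p(w)-f(z(w))=O(\varepsilon)$. Hence every accumulation point as $\varepsilon\to0$ solves (2.2).*

**Proof.** Let $w^*$ be a solution. By Proposition 2.3(iii), every tested point has norm at most $K:=\|w^*\|+\theta(\|w^*\|+2)$. By (4.1) and Lemma 3.4, every iterate at a level $\varepsilon\le1/4$ satisfies $\|G_\varepsilon(w)\|\le\frac54(2+K)\varepsilon$. A second use of Proposition 2.3(iii) bounds all these iterates, and the first level is finite. Finally,
$$\|p(w)-f(z(w))\|\le\|G_\varepsilon(w)\|+\varepsilon(1+\|w\|)=O(\varepsilon).\qquad\square$$

### 4.2 Finite Termination of a Run

**Lemma 4.2** *Suppose that $\sigma$ passes. If $h\ne0$, then (2.2) has no solution. If $h=0$, then $u$ solves (2.2), and for every $j$,*
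$$p_j(u)=\sigma_jz_j(u),\qquad p_j(v)=\sigma_jz_j(v)+c_j-p_j(u),\tag{4.2}$$
$$p_j(v)=f_j(z_j(v))+c_j\qquad\text{if } z_j(u)=0.\tag{4.3}$$

**Proof.** Let $\hat w(t):=t^{-1}h+u+tv\in\mathcal F_r$. Since $\sigma$ passes, $f(z(\hat w(t)))=\Sigma z(\hat w(t))$ for small $t>0$. Then (3.3) gives $G_t(\hat w(t))=t^2\Sigma z(v)$. If (2.2) is solvable, Proposition 2.3(iii) shows that $\hat w(t)$ is bounded as $t\downarrow0$, so $h=0$.

Now let $h=0$. Then (4.2) follows from (3.3). The test gives $\Sigma z(u)=f(z(u))$, so $u$ solves (2.2). It also gives $\sigma_jz_j(v)=f_j(z_j(v))$ whenever $z_j(u)=0$, which proves (4.3). □

**Theorem 4.3** *Under Assumption 1.1, Algorithm 3.1 terminates finitely. Suppose in addition that $M$ is column sufficient, $c\in\{-1,0,1\}^n$, and $(M,r,x^0)$ is rational with binary length at most $L$. Then the run performs $O(L)$ tests and $O(\chi(M)^2L^3)$ Newton steps.*

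**Proof.** For admissible $\sigma$ and $j\in\mathcal T$, consider the rational function
$$g_{\sigma,j}(t):=\sigma_jz_j(w_\sigma(t))+\lceil\theta\rceil t^2.$$
There are finitely many of these. So there is an $\varepsilon_*>0$ such that each has constant sign, possibly zero, on $(0,\varepsilon_*]$. If $\sigma$ does not pass, then by (3.2) some $g_{\sigma,j}$ is negative for small $t>0$, and hence on all of $(0,\varepsilon_*]$.

Consider a test at a point $w$ with $\varepsilon\le\varepsilon_*$. The choice of $\sigma$ gives $\Sigma z(w)=f(z(w))$. Thus $w$ satisfies (3.1) at $t=\varepsilon$ with residual at most $\varepsilon^3$. By Proposition 2.3(i), $\|w-w_\sigma(\varepsilon)\|\le\theta\varepsilon^2$. Therefore
$$g_{\sigma,j}(\varepsilon)\ge\sigma_jz_j(w)\ge0\qquad\text{for all } j\in\mathcal T,$$
and $\sigma$ passes. With Lemma 3.4, this proves finite termination.

Now make the additional assumptions. Cramer's rule gives $\gamma\le2^{O(L)}$, so $\theta\le2^{O(L)}$ by Proposition 2.2. By (2.4), the $x$-part of $w_\sigma(t)$ solves
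$$J((1-t)\Sigma)\,x=tc-(E+(1-t)\Sigma)r.$$
Clear denominators row by row, so that all entries are integer polynomials in $t$. Call the sum of the moduli of the coefficients of a polynomial its *weight*. The weight of a determinant is at most the product, over the rows, of the total weight in the row.

Cramer's rule therefore writes $g_{\sigma,j}$ as a quotient of integer polynomials of weight $2^{O(L)}$. The denominator is a nonzero constant multiple of $\det J((1-t)\Sigma)$, which has no zero in $(0,1]$. A nonzero integer polynomial of weight $\omega$ has no zero in $(0,1/\omega)$, because its lowest term dominates there. So we may take $\varepsilon_*\ge2^{-O(L)}$. There are then $O(L)$ levels, each with one test and with $\ln(1/\varepsilon)=O(L)$.

By Proposition 2.3(ii) with $w'=(0,r)$, the point tested at level $\varepsilon$ satisfies
$$\|w\|\le\|r\|+(\theta/\varepsilon)(2\|r\|+2).$$
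By (4.1), every level after the first starts with residual at most $2^{O(L)}$. The first level does so as well. By Lemma 3.4, each level has $O(L)$ cycles, and each cycle has $O(\chi(M)^2L)$ Newton steps. □

### 4.3 Maximal Complementarity and Finite Termination

Fix $\bar w\in\mathcal S$ and let $\pi:=\operatorname{sign}z(\bar w)$. Then $\mathcal T=\{j:\bar x_j=\bar s_j=0\}$. We call (2.2) with this $\pi$ and with $r=0$ the *tangent equation*. It is positively homogeneous and has the solution $0$. By Lemma 4.2 and Theorem 4.3, Algorithm 3.1 always returns a pair $(u,v)$ for it.

**Lemma 4.4**

(i) *Let $u$ solve the tangent equation, and let $\lambda>0$ satisfy $\lambda|z_j(u)|<|z_j(\bar w)|$ for $j\notin\mathcal T$. Then $\bar w+\lambda u\in\mathcal S$. Its support consists of that of $\bar w$ and one new coordinate for each $j\in\mathcal T$ with $z_j(u)\ne0$.*

(ii) *If $w'\in\mathcal S$ and its support contains that of $\bar w$, then $w'-\bar w$ solves the tangent equation.*

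**Proof.** Let $w'\in\mathcal F_q$ satisfy $\operatorname{sign}z_j(w')=\pi_j$ for $j\notin\mathcal T$, and put $y:=w'-\bar w$. For $j\notin\mathcal T$, the equation $p_j(w')=|z_j(w')|$ is equivalent to $p_j(y)=\pi_jz_j(y)$. For $j\in\mathcal T$, it is equivalent to $p_j(y)=|z_j(y)|$. So $w'\in\mathcal S$ if and only if $y$ solves the tangent equation. Both parts follow. □

For a column sufficient matrix, one run decides whether a given index can be made nondegenerate.

**Lemma 4.5** *Let $M$ be column sufficient, let $i\in\mathcal T$, and let $(u,v)$ be returned for the data $(0,\pi,e^i)$. If some $w^*\in\mathcal S$ has $z_i(w^*)\ne0$, then $z_i(u)\ne0$.*

**Proof.** Since $\mathcal S$ is convex, $(\bar w+w^*)/2$ is a solution, and its support contains that of $\bar w$. By Lemma 4.4(ii) and homogeneity, the tangent equation has a solution $y$ with
$$|z_i(y)|\ge|z_i(v)|+1.$$
Suppose that $z_i(u)=0$, and put $w_t:=tu+v-y\in\mathcal F_0$. We compare $|p_j(w_t)|$ with $|z_j(w_t)|$ for large $t$.

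*Case 1: $j=i$.* By (4.2) and (4.3), $p_i(u)=0$ and $p_i(v)=|z_i(v)|+1$. Hence
$$|p_i(w_t)|=|z_i(y)|-|z_i(v)|-1<|z_i(v)-z_i(y)|=|z_i(w_t)|.$$

*Case 2: $j\ne i$ and $z_j(u)=0$.* Here $p_j(u)=0$ and $c_j=0$. By (4.3),
$$|p_j(w_t)|=|f_j(z_j(v))-f_j(z_j(y))|\le|z_j(w_t)|.$$

*Case 3: $z_j(u)\ne0$.* Here $j\ne i$, so $c_j=0$. By (4.2),
$$p_j(w_t)=\sigma_jz_j(w_t)-\delta_j,\qquad \delta_j:=p_j(u)+\big[p_j(y)-\sigma_jz_j(y)\big].$$
If $j\notin\mathcal T$, the bracket vanishes. If $j\in\mathcal T$, the bracket is nonnegative and $p_j(u)=|z_j(u)|>0$. In both cases $\delta_j$ is a nonzero constant with the sign of $p_j(u)$. Since $\sigma_jz_j(w_t)=tp_j(u)+O(1)$, for large $t$ we get
$$|p_j(w_t)|=|z_j(w_t)|-|\delta_j|<|z_j(w_t)|.$$

For large $t$, write $w_t=(x,Mx)$. By (2.1), $x_j(Mx)_j\le0$ for all $j$, with strict inequality for $j=i$. This contradicts column sufficiency. □

For a row sufficient matrix $\mathcal S$ need not be convex, and we use all $n+1$ runs together.

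**Lemma 4.6** *Let $M$ be row sufficient. Let $c^i=e^i$ for $i\le n$ and $c^{n+1}=-|\pi|$, and let $(u^i,v^i)$ be returned for the data $(0,\pi,c^i)$. If $z_j(u^i)=0$ for all $i$ and all $j\in\mathcal T$, then $\bar w$ is support-maximal.*

**Proof.** Suppose not. By Lemma 4.4(ii), the tangent equation has a solution $y$ with $z_j(y)\ne0$ for some $j\in\mathcal T$. Define nonnegative weights by
$$\alpha_j:=1\ \ (j\in\mathcal T),\qquad\alpha_j:=p_j(y)+\|y\|\ \ (j\le n,\ j\notin\mathcal T),\qquad\alpha_{n+1}:=\|y\|.$$
The $j$-th entry of $\sum_i\alpha_ic^i$ is $1$ for $j\in\mathcal T$ and $p_j(y)$ otherwise. Put
$$u:=\sum_i\alpha_iu^i,\qquad v:=\sum_i\alpha_iv^i,\qquad\hat y:=y-u,\qquad w_t:=t\hat y-v.$$
For $j\in\mathcal T$ we have $p_j(u)=z_j(u)=0$. For $j\notin\mathcal T$ the tangent equation is linear. So $\hat y$ solves the tangent equation, and $\hat y\ne0$. Summing (4.3) and (4.2) with the weights $\alpha_i$ gives
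$$p_j(v)\ge|z_j(v)|+1\quad(j\in\mathcal T),\qquad p_j(v)=\pi_jz_j(v)+p_j(\hat y)\quad(j\notin\mathcal T).$$

Let $p_j(\hat y)\ne0$ and let $t$ be large. If $j\in\mathcal T$, then
$$0<p_j(w_t)\le t|z_j(\hat y)|-|z_j(v)|-1<|z_j(w_t)|.$$
If $j\notin\mathcal T$, then
$$p_j(w_t)=\pi_jz_j(w_t)-p_j(\hat y),\qquad\pi_jz_j(w_t)=tp_j(\hat y)+O(1),$$
and again $|p_j(w_t)|<|z_j(w_t)|$. Proposition 2.4 now gives $\hat y=0$, a contradiction. □

We can now prove the main result.

**Theorem 4.7** *Let $M$ be column sufficient or row sufficient, and let $q,x^0\in\mathbb R^n$ be arbitrary. In exact arithmetic, Algorithm 3.2 has the following properties.*

(i) *It terminates after finitely many steps, using at most $1+(n+1)^2$ runs. If $\mathcal S=\emptyset$, it reports this. Otherwise it returns a support-maximal solution.*

(ii) *If $M$ is column sufficient, it uses at most $2n+3$ runs, and for $\mathcal S\ne\emptyset$ it returns a maximally complementary solution.*

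(iii) *If $M$ is column sufficient and $(M,q,x^0)$ is rational with binary length $L$, it performs $O(nL)$ tests and $O(n\chi(M)^2L^3)$ Newton steps.*

**Proof.** By Lemma 4.2 and Theorem 4.3, Step 1 correctly decides solvability and gives $\bar w\in\mathcal S$ when $\mathcal S\ne\emptyset$. By Lemma 4.4(i), each later change keeps $\bar w$ in $\mathcal S$ and strictly enlarges its support. A solution has at most $n$ positive components, so Step 2 is executed at most $n+1$ times. Every run is finite by Theorem 4.3.

If $M$ is row sufficient, the last execution of Step 2 verifies the hypothesis of Lemma 4.6. The output is therefore support-maximal.

Let $M$ be column sufficient, and let $\mathcal U$ be the set of indices $i$ with $z_i(w^*)\ne0$ for some $w^*\in\mathcal S$. No solution has more than $|\mathcal U|$ positive components. Consider the moment when the first execution of Step 2 reaches an index $i\in\mathcal U$. Either $z_i(\bar w)\ne0$ already, or Lemmas 4.5 and 4.4(i) show that the update makes it so.

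Supports never shrink. So $\bar w$ has $|\mathcal U|$ positive components after the first execution, and is maximally complementary. A second execution cannot change it. This proves (ii) and completes (i). Part (iii) follows from (ii) and Theorem 4.3. □

Lemmas 4.5 and 4.6 use only the tangent equation and (4.2)–(4.3). The pairs from the last execution of Step 2, with their sign vectors, thus form a certificate of maximality that can be checked by substitution.

**Example 4.8** Suppose that $\sum_{i\ne j}|M_{ij}|\le M_{jj}\le1$ for all $j$. Up to scaling, this covers every column diagonally dominant matrix with a nonnegative diagonal. For $y=(x,Mx)$ we have $\|z(y)\|_1\le\|x\|_1\le\|p(y)\|_1$. By (2.1), $M$ is column sufficient. Moreover,
$$\sum_j(1-|D_{jj}|)|z_j(y)|\le\|p(y)\|_1-\|Dz(y)\|_1\le n\|p(y)-Dz(y)\|,$$
so $\chi(M)\le n$. For rational data, Theorem 4.7 gives the polynomial bound $O(n^3L^3)$. This class contains the matrices
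$$M_\beta:=\begin{pmatrix}0&\beta\\0&1\end{pmatrix},\qquad\beta=\pm1,$$
which are not row sufficient.

### 4.4 Limits of the Result

A componentwise smoothing path is defined by equations
$$p_j(w)=\varphi_{j,\mu}(z_j(w)),\qquad w\in\mathcal F_q.\tag{4.4}$$
The central path has $\varphi_{j,\mu}(a)=\sqrt{a^2+4\mu}$. The path of [15] has $\varphi_{j,\mu}(a)=\sqrt{(1-\mu)^2a^2+4\mu}\,/(1+\mu)$. The next result covers both, as well as their weighted versions.

**Proposition 4.9** *For $j=1,2$ and $\mu>0$, let $\varphi_{j,\mu}:\mathbb R\to\mathbb R$ be chosen independently of the problem data. Suppose that $|\varphi_{j,\mu}(a)-\varphi_{j,\mu}(b)|<|a-b|$ for $a\ne b$, and that $\varphi_{j,\mu}(0)\to0$ as $\mu\downarrow0$. Then there are a column sufficient $M\in\mathbb R^{2\times2}$ and a sequence $\mu_k\downarrow0$ such that the solutions of (4.4) with $q=0$ and $\mu=\mu_k$ accumulate at no maximally complementary solution.*

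**Proof.** After exchanging the two indices if necessary, there are $\beta\in\{-1,1\}$ and $\mu_k\downarrow0$ with $\beta\varphi_{2,\mu_k}(0)\ge|\varphi_{1,\mu_k}(0)|$. Take $M=M_\beta$. The solutions of $\mathrm{LCP}(M,0)$ are the points with $x_1\ge0$ and $x_2=s_1=s_2=0$. They are maximally complementary exactly when $x_1>0$.

Let $w$ solve (4.4) with $\mu=\mu_k$. Since $s_2=x_2$, we have $2x_2=\varphi_{2,\mu_k}(0)$. Hence
$$\varphi_{1,\mu_k}(z_1(w))-z_1(w)=2s_1=\beta\varphi_{2,\mu_k}(0)\ge\varphi_{1,\mu_k}(0).$$
The function $a\mapsto\varphi_{1,\mu_k}(a)-a$ is strictly decreasing, so $z_1(w)\le0$. Thus $x_1\le s_1$, and $s_1\to0$ as $k\to\infty$. □

The path of [15] can also lose boundedness. On that path $s_1+\mu x_1>0$ by [15, Proposition 2.1]. For $M=M_{-1}$ and $q=0$ we have $s_1=-\sqrt\mu/(1+\mu)$, so $x_1\to\infty$.

We finally show why Theorem 4.7 gives only support-maximality for row sufficient matrices, and why it does not cover all $P_0$-matrices. The reductions use familiar encodings by piecewise linear circuits and min–max equations; compare [8, 19]. Solvability of $P_0$ problems is known to be NP-complete [10]. Here $q=0$, so a solution is always at hand.

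**Proposition 4.10** *The following tasks are NP-hard, even for integer $M$ and $q=0$:*

(i) *finding a maximally complementary solution when $M$ is row sufficient;*

(ii) *finding a support-maximal solution when $M$ is a $P_0$-matrix.*

**Proof.** (i) We reduce from Subset Sum: given positive integers $a_1,\dots,a_m,b$, decide whether $a^T\xi=b$ for some $\xi\in\{0,1\}^m$.

Start with variables $x_0,\dots,x_m$ whose rows of $M$ are zero. A *gate* for a linear form $\ell$ in the existing variables is a new index $g$ with $s_g=x_g-\ell$. Complementarity at $g$ means $x_g=\ell^+:=\max\{\ell,0\}$, and then $x_g+s_g=|\ell|$.

Add gates for the $2m+1$ forms $2x_i-x_0$, $2x_i-2x_0$ $(1\le i\le m)$ and $\rho:=\sum_ia_ix_i-bx_0$. Next add a gate for
$$\Phi:=x_0-(2\rho^+-\rho)-\sum_{i=1}^ma_i\big[x_i-(2x_i-x_0)^++(2x_i-2x_0)^+\big],$$
which is linear in the existing variables. Add a last gate for the variable $\Phi^+$.

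The resulting matrix has the form $M=\begin{pmatrix}0&0\\B&P\end{pmatrix}$ with $P$ unit lower triangular. If $y_j(M^Ty)_j\le0$ for all $j$, back substitution shows that the second block of $y$ is zero, so $M^Ty=0$. Thus $M$ is row sufficient.

Solutions correspond to arbitrary choices of $x_0,\dots,x_m\ge0$. For these,
$$\Phi=x_0-|\rho|-\sum_ia_i\operatorname{dist}(x_i,\{0,x_0\}).$$
If $\Phi>0$, then $x_0>0$, and rounding each $x_i/x_0$ to a nearest $\xi_i\in\{0,1\}$ gives $|a^T\xi-b|<1$. So $a^T\xi=b$. Conversely, if $a^T\xi=b$, then $\Phi>0$ near $(1,\xi)$. Some positive point nearby makes the first $2m+1$ forms nonzero.

The last gate contributes a positive component only when $\Phi>0$. Hence a maximally complementary solution has $n$ positive components if and only if the Subset Sum instance is solvable.

(ii) Take a Boolean formula in conjunctive normal form in $m$ variables, and represent its literals by $\pm\xi_i$. Let $C(\xi)$ be the minimum, over the clauses, of the largest literal in the clause. Consider
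$$\xi_0=\max\{0,C(\xi)\},\qquad\xi_i=\min\{\xi_0,\max\{-\xi_0,\xi_i\}\}\quad(1\le i\le m).\tag{4.5}$$
These equations imply $|\xi_i|\le\xi_0$. A nonzero solution thus has $C(\xi)=\xi_0>0$, and its signs satisfy the formula. Conversely, a satisfying assignment gives a solution with $\xi_0=1$ and $\xi_i=\pm1$.

Introduce an unknown for each inner binary maximum or minimum. All of these vanish when $\xi_0,\dots,\xi_m$ do. Each equation now says that $\xi_j$ is the maximum or the minimum of $(P\xi)_j$ and $(Q\xi)_j$, where each row of $P$ and of $Q$ is zero or a signed unit vector. Let $P$ collect the first arguments. List $\xi_0,\dots,\xi_m$ first and the new unknowns in order of evaluation. Then $P$ is strictly lower triangular.

Let $\Lambda$ be diagonal, with entry $1$ for a maximum and $-1$ for a minimum. Put
$$x:=\Lambda(E-P)\xi,\qquad s:=\Lambda(E-Q)\xi,\qquad M:=\Lambda(E-Q)(E-P)^{-1}\Lambda.$$
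The matrix $M$ is integer and computable in polynomial time. The system becomes $s=Mx$, $\min\{x,s\}=0$.

The principal minor of $M$ on an index set $\mathcal C$ equals $\det(E-N)$, where $N$ takes its rows in $\mathcal C$ from $Q$ and its other rows from $P$. Since $\|N\|\le1$, we have $\det(E-tN)\ne0$ for $0\le t<1$, and so $\det(E-N)\ge0$. Thus $M$ is a $P_0$-matrix. A support-maximal solution is nonzero exactly when the formula is satisfiable. □

## 5 Final Remarks

Finite termination at a maximally complementary solution, proved in [15] for sufficient matrices and a small enough parameter, can be achieved for every solvable LCP with a column sufficient matrix and with no such parameter. This is the largest matrix class for which every solvable problem has an optimal partition. The price is up to $2n+3$ Newton runs in place of one. Proposition 4.9 shows that a single fixed path of the usual kind cannot replace them.

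The iteration bound counts Newton steps in exact arithmetic, and it is proved only for column sufficient matrices. It is not a polynomial-time result in general, since our only general estimate is $\chi(M)\le2^{O(L)}$. We also do not claim that it improves the handicap bounds of [5, 11] when $M$ is sufficient. We do not know whether, for a column sufficient matrix, a given solution can be turned into a maximally complementary one in time polynomial in $L$ alone.
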